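# LOWER BOUNDS ON THE NUMBER OF NEWTON SYSTEMS IN RANDOMIZED ALGORITHMS FOR SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms for semidefinite optimization that access the linear constraints only through exact solutions of Newton systems with a self-adjoint positive definite scaling. Scalings and right-hand sides may be chosen adaptively and at random, and no neighborhood of the central path is imposed. For $n\times n$ matrices and $n(n+1)/4$ constraints, we prove that $\Omega(n^{3/8}/\log n)$ systems are needed to pass from a central point to a feasible pair with half the duality gap. This does not match the known upper bound $O(\sqrt n)$. For the derivative relaxation of degree $\nu$ of the semidefinite cone, with $n\ge\nu^3$, the same proof gives the optimal order $\Theta(\sqrt\nu)$.

## 1. Introduction

Interior-point methods (IPMs) halve the duality gap of a semidefinite optimization (SDO) problem of order $n$ by solving $O(\sqrt n)$ Newton systems [15, 16]. Much work has gone into using these systems better. Yang [23] combined the solutions of two of them into an ellipse that follows the central path of a linear problem. Kheirfam and Moslemi [10] carried this arc-search over to SDO with the Nesterov–Todd (NT) direction, and Yamashita and Yang [22] recently gave a version with one factorization per iteration. Such methods do well in experiments, but they have not lowered the exponent $1/2$. The barriers of Lee and Sidford [11] and of Song and Zhang [19] replace $n$ by the number of constraints, which helps only when that number is small.

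The classical lower bounds restrict the iterates. Todd and Ye [20] proved an $\Omega(n^{1/3})$ bound for a class of long-step methods. Deza et al. [7], Mut and Terlaky [13] and Allamigeon et al. [2] constructed central paths that are hard to follow. These results leave open whether a method that leaves the path, or probes the constraints with random right-hand sides, could manage with polylogarithmically many systems.

Lower bounds without such restrictions are known for weaker oracles. Nemirovski [14] and Woodworth and Srebro [21] hide a chain of directions that must be found one after another. Simchowitz et al. [18] hide a low-rank signal in a random matrix, and [4, 6] bound the number of matrix-vector products needed for one linear system. We borrow both the chain and the low-rank signal. The new difficulty is that one query solves a whole system exactly, however ill-conditioned it is, so its answer depends on the entire chain.

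We prove two lower bounds for randomized algorithms that see the constraints only through self-adjoint positive definite Newton systems and must return a feasible pair with half the initial gap.

- For SDO with $n(n+1)/4$ constraints, $\Omega(n^{3/8}/\log n)$ systems are necessary (Theorem 4.4).
- For the derivative relaxation of degree $\nu$ of the semidefinite cone, whose barrier has parameter $\nu$, the order $\sqrt\nu$ is necessary and sufficient when $n\ge\nu^3$ (Theorem 4.5).

The second result shows that, in this model, randomization cannot improve the factor $\sqrt\nu$ in the theory of self-concordant barriers. To our knowledge, no published lower bound covers this class of algorithms. The bounds count systems, not arithmetic operations, and do not apply to algorithms that read the constraint matrices directly.

The hard problems contain a chain of hidden subspaces. Positive semidefiniteness forces every good solution to have a large component on each of them. We show that a Newton system exposes only $O(\log n)$ further members of the chain.

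Section 2 describes the model and the hard problems. Section 3 contains three technical lemmas, Section 4 proves the bounds, and Section 5 concludes.

Throughout, $n$ is divisible by $4$ and $d=\dim\mathbb S^n=n(n+1)/2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_{op}$ for the operator norm, and $P_N$ for the orthogonal projection onto $N$. A list of elements of $\mathbb S^n$ is treated as a matrix with $d$ rows. A *reflection* is a self-adjoint orthogonal operator of trace zero. "Uniform" refers to the invariant probability measure. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2. SDO problem and Newton queries

For a subspace $L\subset\mathbb S^n$ of dimension $d/2$, consider
$$\min\{\operatorname{Tr}X: X\in I+L,\ X\succeq0\},\qquad \max\{n-\operatorname{Tr}S: S\in I+L^\perp,\ S\succeq0\}.\tag{1}$$
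This is the standard primal-dual pair with cost matrix $I$, constraint matrices $A_i$ spanning $L^\perp$, and $b_i=\operatorname{Tr}A_i$. The pair $(I,I)$ is central and has gap $n$. We encode $L$ by the reflection $J=P_L-P_{L^\perp}$.

A *query* is a pair $(H,R)$, where $H$ is a self-adjoint positive definite operator on $\mathbb S^n$ and $R\in\mathbb S^n$. Its *answer* is the unique solution of
$$\Delta X\in L,\qquad \Delta S\in L^\perp,\qquad \Delta X+H\Delta S=R.\tag{2}$$
An *algorithm* chooses each query, and finally its output $(X,S)$, as a measurable function of its random seed and the earlier answers. It *succeeds* if $(X,S)$ is feasible and has at most half the initial gap.

Every NT system has the form (2), including the two systems that define the ellipse in [10]. So do Euclidean projections and the Newton systems of any primal or dual barrier. At infeasible iterates one takes $X+\Delta X-I$ and $S+\Delta S-I$ as the unknowns. Returning $\Delta y$ would add nothing if the $A_i$ are a uniform orthonormal basis of $L^\perp$, since the algorithm can simulate the resulting random isometry.

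We treat a family of cones at once. For $2\le\nu\le n$, let $e_\nu(X)$ be the $\nu$th elementary symmetric function of the eigenvalues of $X$. The derivative relaxation
$$\mathcal K_\nu=\{X\in\mathbb S^n:e_1(X),\dots,e_\nu(X)\ge0\}$$
is a convex cone containing $\mathcal K_n=\mathbb S^n_+$, and $-\log e_\nu$ is a $\nu$-self-concordant barrier for it [9, 17]. Let $D$ multiply $I$ by $\sqrt{\nu/n}$ and traceless matrices by $\nu/n$. The conic pair for $\mathcal K_\nu$ has the feasible sets
$$X\in(I+D^{-1}L)\cap\mathcal K_\nu,\qquad S\in(\tfrac\nu nI+DL^\perp)\cap\mathcal K_\nu^*.\tag{3}$$
Here $(I,\frac\nu nI)$ is central with gap $\nu$, and the case $\nu=n$ is (1). A query $(H,R)$ for $D^{-1}L$ is equivalent to the query $(DHD,DR)$ for $L$, so we analyze queries for $L$ only.

**Lemma 2.1.** *Let $N$ be a $J$-invariant subspace. A query, together with the restriction of $J$ to $N^\perp$, determines a* reduced query *on $N$ whose answer is $(P_N\Delta X,P_N\Delta S)$. This answer and the same data determine $(\Delta X,\Delta S)$.*

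*Proof.* The component of (2) in $L^\perp\cap N^\perp$ determines the corresponding component of $\Delta S$ from $P_N\Delta S$. Substituting it into the $N$-component gives a system of the form (2). Its operator is a Schur complement of a principal block of $H$, hence positive definite. The component in $L\cap N^\perp$ determines the rest of $\Delta X$. ∎

We now define the hard problems. Take positive integers $T,k$ and $0<\beta\le\beta_0$, where $\beta_0$ is a sufficiently small absolute constant. Put
$$b=5+\Big\lceil\frac{\log n}{\log(1/\beta)}\Big\rceil,\qquad M=3bT,\qquad \Lambda=MT\log n,\qquad \alpha=\beta\sqrt{nk},$$
and assume
$$\max\{k,b\}\le T,\qquad kM\le\beta^2n,\qquad \Lambda\le\beta^2k\sqrt n.\tag{4}$$
These assumptions imply
$$k^2\le\Lambda\le\beta^3n,\qquad \sqrt\Lambda\le\Lambda/\sqrt k\le\beta\alpha,\qquad \alpha/\sqrt d\le2\beta.\tag{5}$$

Let $O$ be uniform in $SO(n)$. Let $V_1,W_1,\dots,V_M,W_M$ be the projections onto consecutive groups of $k$ columns of $O$. Set $I_j=I-\sum_{i\le j}(V_i+W_i)$ and $n_j=n-2kj$. Define $a_0=I/\sqrt n$, and for $j\ge1$ let $u_j$ and $a_j$ be the unit vectors in the directions
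$$V_j-W_j\qquad\text{and}\qquad V_j+W_j-\frac{2k}{n_{j-1}}I_{j-1}.$$
The frame $\Theta=(a_0,u_1,a_1,u_2,\dots,a_{M-1},u_M)$ is orthonormal. Inspecting the eigenvalues of a linear combination of its members gives
$$\|\Theta z\|_{op}\le C\|z\|/\sqrt k\qquad(z\in\mathbb R^{2M}).\tag{6}$$

Let $G$ be a standard Gaussian $d\times2M$ matrix and $\sigma=n^{-10}$. Let $\tilde\Theta=(\tilde a_0,\tilde u_1,\dots)$ be the Gram–Schmidt orthonormalization of $\Theta+\sigma G$. Except with probability $e^{-n}$,
$$\|G\|\le d\qquad\text{and hence}\qquad\|\tilde\Theta-\Theta\|\le n^{-7}.\tag{7}$$
Finally, choose $J$ uniformly among the reflections satisfying
$$J\tilde a_{j-1}=\tilde u_j,\qquad j=1,\dots,M.\tag{8}$$

We call $(\tilde a_{j-1},\tilde u_j)$ *link* $j$ and denote the span of the first $p$ links by $\mathcal C_p$. The subscript $>p$ deletes the first $2p$ columns of a matrix. The superscript $p$ deletes one more, so that $\Theta^p=(u_{p+1},a_{p+1},\dots,u_M)$.

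## 3. Technical results

The first lemma describes the answer to one query for a uniform subspace.

Let $N\subset\mathbb S^n$ have even dimension at least $d/2$, and let $J$ be a uniform reflection of $N$. Let $(H,R)$ be a query on $N$ with $R\ne0$, so that $\Delta X,\Delta S\neq0$ almost surely. Choose $\log\rho$ uniformly within $1/d$ of $\log(\|\Delta X\|/\|\Delta S\|)$, and put
$$\eta=\frac{\Delta X-\rho\Delta S}{\|\Delta X-\rho\Delta S\|},\qquad \xi=J\eta,\qquad K=(H+\rho)^{-1}(H-\rho),\qquad r=2\rho(H+\rho)^{-1}R.$$
Then $|\langle\xi,\eta\rangle|\le1/d$, and (2) becomes
$$\xi=K\eta+\lambda r,\qquad \lambda=\|\Delta X-\rho\Delta S\|^{-1}.\tag{9}$$
Since $\|K\|_{op}<1$, exactly one $\lambda>0$ makes the right-hand side a unit vector. Thus $(\rho,\eta)$ determines $\xi$ and the answer.

**Lemma 3.1.** *The joint law of $(\log\rho,\eta,J)$ is at most*
$$Cd\;\mathbf 1\{|\langle\xi,\eta\rangle|\le1/d\}\;w\;\mathrm d\log\rho\,\mathrm d\eta\,\mathrm dJ,\qquad w=\frac{|\det(J-K)|}{1-\langle\xi,K\eta\rangle},$$
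*where $\mathrm d\eta$ is uniform on the unit sphere and $\mathrm dJ$ is uniform on $\{J:J\eta=\xi\}$.*

*Proof.* Fix $\rho$ and consider the smooth map $g:J\mapsto\eta$. Its fiber over $\eta$ is $\{J:J\eta=\xi\}$. This is also a fiber of the map $g_\eta:J\mapsto J\eta$, in which $\eta$ is held fixed.

Differentiating (9) gives $\mathrm dg_\eta=-\Pi(J-K)\,\mathrm dg$, where $\Pi$ projects onto $\xi^\perp$ along $r$. We have $(J-K)\eta=\lambda r$ and $\langle\xi,\lambda r\rangle=1-\langle\xi,K\eta\rangle$. Hence the determinant of $\Pi(J-K):\eta^\perp\to\xi^\perp$ has modulus $w$.

Both maps are submersions where $\xi\ne\pm\eta$. Comparing their coarea formulas shows that $(\eta,J)$ has law $\psi w\,\mathrm d\eta\,\mathrm dJ$, where $\psi$ is the density of $g_\eta(J)$ at $\xi$.

Write $\dim N=2m$. For a fixed unit vector $\eta$, the variable $x=\langle J\eta,\eta\rangle$ has density proportional to $(1-x^2)^{m/2-1}$. For a uniform unit vector in place of $J\eta$, the exponent is $m-3/2$. Therefore $\psi\le C$ when $|x|\le1/d$. Multiplying by the conditional density $d/2$ of $\log\rho$ completes the proof. ∎

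The weight $w$ can be exponentially large in $d$, but its moments are much smaller.

**Lemma 3.2.** *Always $w\le2^d$. Consider at most $T$ such weights $w_i$, formed from restrictions of one operator $J$ to invariant spaces $N_i$. Let $N_*\subset\bigcap N_i$ have codimension at most $4M$ in $\mathbb S^n$ and be orthogonal to all $\xi_i,\eta_i$. If $J$ is a uniform reflection on $N_*$ and all other data are fixed, then $\mathbb E\prod w_i\le e^{C\Lambda}$.*

*Proof.* Use block notation for $N_i=(N_i\cap N_*^\perp)\oplus N_*$. Then
$$\det(J-K)=\det(J_1-K_{11})\det(J_2-K'),\qquad K'=K_{22}+K_{21}(J_1-K_{11})^{-1}K_{12}.$$
If $x=(J_1-K_{11})^{-1}K_{12}y$, then $K(x,y)=(J_1x,K'y)$. So $K'$ is a self-adjoint contraction.

The same elimination, applied to the direction $\eta$ and the contraction $J_1K_{11}$, gives
$$|\det(J_1-K_{11})|\le2^{4M}(1-\langle\xi,K\eta\rangle).$$
Applied to $JK$, it gives $w\le2^d$. By Hölder's inequality it remains to show that $\mathbb E|\det(J_2-K')|^T\le e^{C\Lambda}$.

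This expectation is convex in each eigenvalue of $K'$, so we may take all eigenvalues to be $\pm1$. Write $\dim N_*=2m$. The determinant vanishes unless $K'$ has trace zero. In that case its modulus is $4^m\prod\sin^2\vartheta_i$, where the $\vartheta_i$ are the principal angles between the two positive eigenspaces.

The product has Wilks' distribution: it is a product of independent $\mathrm{Beta}(i/2,m/2)$ variables, $i=1,\dots,m$ [12]. The expectation is therefore
$$\prod_{l=0}^{T-1}4^m\prod_{i=1}^m\frac{i+2l}{i+m+2l}\le\prod_{l=0}^{T-1}\frac{4^m(m+2l)^{2l}}{\binom{2m}m}\le d^{CT^2}\le e^{C\Lambda}.\qquad∎$$

The next lemma shows that a weak signal leaves the chain hidden. Suppose a probability measure on a compact Riemannian manifold has density proportional to $e^\Phi$, with $\mathrm{Ric}-\mathrm{Hess}\,\Phi\succeq cn$. The Bakry–Émery criterion [3] and the moment estimate of [1] give
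$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt{q/n}\,\big\|\,\|\nabla f\|\,\big\|_{L^q}\qquad(q\ge2).\tag{10}$$
In particular, Lipschitz functions have sub-Gaussian tails. The Ricci curvature is $(n-2)/4$ on $SO(n)$ with the Frobenius metric, and $n-2$ on the unit sphere of $\mathbb R^n$.

**Lemma 3.3.** *Let $\eta_1,\dots,\eta_t\in\mathbb S^n$ satisfy*
$$\Big\|\sum z_i\eta_i\Big\|_{op}\le C\|z\|/\sqrt n\qquad(z\in\mathbb R^t).\tag{11}$$
*Fix $j<M$, the first $2kj$ columns of $O$, and vectors $s_i$ with $\sum\|s_i\|^2\le4\alpha^2$. Give the remaining columns the density proportional to $e^\Phi$, where $\Phi=\sqrt d\sum_i\langle\eta_i,\Theta^js_i\rangle$. For any absolute constant $C_1$, each of the following holds with probability at least $1-e^{-C_1\Lambda}$.*

*(i) For a given self-adjoint contraction $K$ on $\mathbb S^n$,*
$$\|(\Theta^j)^TK\Theta^j-(\operatorname{Tr}K/d)\,\mathrm{Id}\|_{op}\le C\beta.$$

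*(ii) For a given subspace $\mathcal R$ orthogonal to all $\eta_i$, with $\dim\mathcal R\le4T$ and $\|P_{\mathcal R}I\|\le1$,*
$$\|P_{\mathcal R}\Theta^j\|\le C\beta\alpha/\sqrt d.$$

*Proof.* Let $\Pi_l$ run through $V_i,W_i$ for $i>j$, and put $\pi_l=(\Pi_l-kI_j/n_j)/\sqrt k$. The Gram matrix of $\pi=(\pi_l)$ is at least $\frac12\mathrm{Id}$. Hence $\Theta^j=\pi\Gamma$ for a fixed matrix $\Gamma$ with $\|\Gamma\|_{op}\le\sqrt2$. Up to a constant,
$$\Phi=\sum_l\langle E_l,\Pi_l\rangle/\sqrt k,\qquad E_l\in\operatorname{span}\{\eta_i\},\qquad\sum_l\|E_l\|_{op}^2\le Cn\alpha^2.\tag{12}$$
Along a rotation with skew generator $\Omega$, the first derivative of $\Phi$ is at most $C\sqrt n\,\alpha\|\Omega\|$. The second is at most
$$4k^{-1/2}\sum_l\|E_l\|_{op}\|\Omega\|\|\Omega\Pi_l\|\le C\beta n\|\Omega\|^2.$$
Thus (10) holds for our measure on $SO(n_j)$.

(i) Apply sub-Gaussian concentration to $\Phi$ under the uniform measure. By the Jensen and Cauchy–Schwarz inequalities, an event of uniform probability $\varepsilon$ then has probability at most $e^{C\alpha^2}\sqrt\varepsilon$ under our measure.

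For a unit vector $z$, the function $\langle\Theta^jz,K\Theta^jz\rangle$ is $Ck^{-1/2}$-Lipschitz by (6). Its uniform mean is $\operatorname{Tr}K/d+O(kM/n)$, because $SO(n_j)$ acts irreducibly on the traceless symmetric matrices of order $n_j$. A deviation of $x\beta$ from the mean has uniform probability at most $2e^{-cx^2\alpha^2}$. Since $\Lambda\le\alpha^2$, a large constant $x$ and a net of $9^{2M}$ vectors $z$ prove (i).

(ii) We first bound the fluctuations. Each random column $o$ of $O$ has a law invariant under $o\mapsto-o$. So (10) gives $\mathbb E\,oo^T\preceq(C/n)I$.

Let $f=\sum\langle R_l,\pi_l\rangle$ with $\sum\|R_l\|^2=1$. Then $\|\nabla f\|\le2g$, where $g^2=\sum\|R_l\Pi_l\|^2/k$. The function $g$ is $k^{-1/2}$-Lipschitz and $\mathbb Eg^2\le C/n$. Applying (10) first to $g$ and then to $f$ gives
$$\|f-\mathbb Ef\|_{L^q}\le\frac Cn\Big(\sqrt q+\frac q{\sqrt k}\Big).$$
Take $q=C\Lambda$ and a net over the lists $(R_l)$ in $\mathcal R$, a space of dimension at most $8MT$. By (5), with the required probability,
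$$\|P_{\mathcal R}(\pi-\mathbb E\pi)\|\le C\beta\alpha/n.\tag{13}$$

It remains to bound the mean. Let $o$ be one of the columns defining $\Pi_l$, and put $E=E_l/\sqrt k$ and $e_o=\|E\|_{op}\le C\beta n$. Condition on the other $2kM-1$ columns used in the chain. Let $Q$ project onto their orthogonal complement, of dimension $n'$. Then $o$ has density proportional to $e^{o^TEo}$ on the unit sphere of that space, and (10) holds there too.

Use coordinates in which $QEQ$ is diagonal, with entries $\varepsilon_a$. Integrating the spherical Laplacian of $o_a^2$ by parts gives
$$n'\,\mathbb Eo_a^2-1=2\,\mathbb E\big[o_a^2(\varepsilon_a-o^TEo)\big].$$
This first yields $\mathbb Eo_a^2=(1+O(\beta))/n'$. By (10), the covariance of $o_a^2$ and $o^TEo$ is $O(e_on^{-3/2})$. Substituting both estimates into the identity, we obtain
$$\mathbb E[oo^T\mid Q]=\frac Q{n'}+\frac2{n'^2}Q(E-\bar\varepsilon I)Q+O(\beta e_on^{-3/2}),$$
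where $|\bar\varepsilon|\le e_o$ and the error is in Frobenius norm. Deleting the two factors $Q$ in the middle term costs an error of the same order, since $I-Q$ has rank at most $2\beta^2n$.

Put $D_o=\mathbb E\,oo^T-I_j/n_j$. Then $\mathbb EQ=(n'/n_j)I_j-\sum_{o'\ne o}D_{o'}$, where $o'$ runs through the columns defining the $\Pi_l$. Since $P_{\mathcal R}E=0$ and $\|P_{\mathcal R}I\|\le1$,
$$\Big\|P_{\mathcal R}D_o+\frac1{n'}\sum_{o'\ne o}P_{\mathcal R}D_{o'}\Big\|\le C\beta e_on^{-3/2}.$$
There are fewer than $n'/2$ such columns, and $\sum e_o^2\le Cn\alpha^2$ by (12). Hence
$$\|P_{\mathcal R}\mathbb E\pi\|^2\le\sum_o\|P_{\mathcal R}D_o\|^2\le C\beta^2\alpha^2/n^2.$$
Together with (13), this proves (ii). ∎

## 4. Complexity analysis

Fix an algorithm, and let $F_t$ be the span of all matrices in its first $t$ answers. We measure how much of the chain beyond link $p$ is exposed by
$$\varphi(t,p)=\sqrt d\,\|P_{F_t+\mathcal C_p}\tilde\Theta_{>p}\|.$$
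We will show that the inequality $\varphi\le\alpha$ survives a query if $p$ increases by $b$.

Fix $t<T$ and $1\le p<M-b$. Condition on the random seed, the first $2kp$ columns of $O$ and the first $2p$ columns of $G$. This fixes $J$ on $\mathcal C_p$.

Put $N_0=\mathcal C_p^\perp$. For $i=1,\dots,t$, reduce query $i$ to $N_{i-1}$ and define $\rho_i,\eta_i,\xi_i$ as in Section 3. If the reduced right-hand side vanishes, put $\xi_i=\eta_i=0$. In either case let $N_i=N_{i-1}\cap\{\xi_i,\eta_i\}^\perp$. The history $\tau=(\rho_i,\eta_i)_{i\le t}$ determines the answers and the next query. With $N=N_t$ and $\mathcal F=\operatorname{span}\{\xi_i,\eta_i\}$, we have
$$N^\perp=F_t+\mathcal C_p=\mathcal C_p\oplus\mathcal F.$$

Next put
$$Y=P_{N_0}(\Theta+\sigma G)_{>p}=\tilde\Theta_{>p}U,\qquad\bar\Theta=P_N\tilde\Theta_{>p},$$
where $U$ is upper triangular with positive diagonal. Let $B$ be the orthogonal complement in $N$ of the columns of $P_NY$, or equivalently of $\bar\Theta$.

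Reduce query $t+1$ to $B$, and let $(\rho,\omega)$ be the corresponding pair $(\rho,\eta)$ of Section 3. If the reduced right-hand side vanishes, call the query *degenerate*. In that case $(\rho,\omega)$ are dummy variables, drawn as in item 4 below.

We compare the true law with a sub-probability measure $\mathbb Q$, under which the following are drawn in order.

1. The remaining columns of $O$ are uniform.
2. For each nontrivial query $i\le t$, the number $\log\rho_i$ is uniform in an interval of length $n^C$ determined by the earlier history. The vector $\eta_i$ is uniform on the unit sphere of $N_{i-1}$, and $\xi_i$ is given by (9). The sample is discarded if $|\langle\xi_i,\eta_i\rangle|>1/d$.
3. The matrix $P_NG_{>p}$ is standard Gaussian.
4. The number $\log\rho$ is uniform in an interval of length $n^C$ determined by $\tau$, and $\omega$ is uniform on the unit sphere of $B$.

In particular, $O$ is independent of $(\tau,P_NG_{>p},\rho)$ under $\mathbb Q$.

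**Lemma 4.1.** *The intervals can be chosen so that the following holds. After removing an event of unconditional probability at most $Ce^{-n}$, the law of $(O,\tau,P_NG_{>p},\rho,\omega)$ on $\{\varphi(t,p)\le\alpha\}$ is at most*
$$\mathbb M=e^{C\Lambda}\sum_s\exp\Big(\sqrt d\sum_i\langle\eta_i,\Theta_{>p}s_i\rangle-\tfrac12\|s\|^2\Big)\,\mathbb Q.\tag{14}$$
*The sum is over integer matrices $s=(s_1,\dots,s_t)$ with $\|s\|\le2\alpha$. The mass of $\mathbb M$ is at most $e^{C\Lambda}$, and the set where (11) fails has mass at most $e^{C\Lambda-n}$.*

*Proof.* *Step 1: the queries.* Suppose first that $Y$ is standard Gaussian and independent of $O$. Then $J$ is a uniform reflection of $N_0$. Given $J$, the frame $\tilde\Theta_{>p}$ is uniform subject to (8) and independent of $U$. The true law is this law multiplied by the likelihood ratio of $Y$, which is at most $\exp(n^C)$.

Apply Lemma 3.1 to the queries in turn. Each application contributes a factor $Cd\,w_i$ and leaves $J$ uniform on the remaining space. Call the resulting unweighted law of $(J,\tilde\Theta_{>p})$ the *fiber law*. It does not involve the remaining columns of $O$. For query $t+1$, first condition on $\tilde\Theta$ and then apply Lemma 3.1 on $B$.

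To choose the intervals, generate the subspaces of the fiber law by Gaussian matrices. By Cramer's rule, the squared ratio of the norms in a nontrivial reduced answer is a quotient of nonzero polynomials of degree at most $n^C$. A nonzero polynomial $f$ of degree at most $q$ in Gaussian variables satisfies
$$\mathbb P\big(\big|\log|f|-\log\|f\|_{L^2}\big|>x\big)\le Cq\,e^{-x/q},$$
by the Carbery–Wright inequality [5] and Markov's inequality. While the earlier scales stay in their intervals, the product of all factors is at most $\exp(n^C)$, because $w_i\le2^d$. So intervals of sufficiently large polynomial length contain all the log-scales, except with probability $e^{-n}$.

Remove this exception and the event that (7) fails. Normalizing the intervals costs $n^{CT}$. Integrating $\prod w_i$ over the part of $J$ that is still free costs $e^{C\Lambda}$, by Lemma 3.2.

*Step 2: the chain.* It remains to multiply the fiber law after $t$ queries by the likelihood ratio. Let $\dim\mathcal F=2t'$, $m=M-p$ and $A=P_{\mathcal F}\tilde\Theta_{>p}$.

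An $r\times r'$ corner $A$ of a uniform orthogonal matrix of order $q\ge r+r'$ has density
$$c_{q,r,r'}\det(I-A^TA)^{(q-r-r'-1)/2},\qquad|\log c_{q,r,r'}|\le Crr'\log q;$$
see [8]. Let $f_0$ be this density for $(q,r,r')=(d-2p,2t',2m)$.

Under the fiber law, $A$ is block diagonal in bases adapted to $L$ and $L^\perp$. Its two blocks are independent corners with parameters $(d/2-p,t',m)$. Let $f_1$ be their joint density. The event under consideration implies $\|A\|\le\alpha/\sqrt d$, and for such block diagonal $A$,
$$\frac{f_1(A)}{f_0(A)}\le e^{C\Lambda}\det(I-A^TA)^{-d/4}\le e^{C\Lambda}e^{d\|A\|^2/4}.\tag{15}$$
Here we used $d\|A\|^4\le2k^2\le2\Lambda$.

Both the fiber law and the uniform law of the frame are invariant under orthogonal maps of $N$. They therefore have the same conditional law given $A$.

Use $(A,P_NY)$ as coordinates for $Y$. With upper triangular Cholesky factors,
$$P_{\mathcal F}Y=A\,\operatorname{chol}(I-A^TA)^{-1}\operatorname{chol}\big((P_NY)^TP_NY\big).$$
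Under (7), the Jacobian with respect to $A$ is at most $n^{CMT}$. The true Gaussian density of $P_{\mathcal F}Y$ is at most $\sigma^{-4MT}$. Integrate over the block diagonal $A$ compatible with our event, a set of volume at most one. The result is at most the true Gaussian law of $P_NY$, multiplied by $e^{C\Lambda}$ and by the supremum of (15) over that set.

Put $v=\sqrt d\,\Theta_{>p}^T(\eta_1,\dots,\eta_t)$, so that $\|v\|\le2\alpha$. By (8), $\tilde\Theta_{>p}^T\xi_i$ is a permutation of $\tilde\Theta_{>p}^T\eta_i$. The nonzero vectors $\xi_i,\eta_i$ are orthonormal up to the inner products $|\langle\xi_i,\eta_i\rangle|\le1/d$. With (7), this gives
$$d\|A\|^2/4\le\|v\|^2/2+C.$$
Round the entries of $v$ toward zero to obtain $s$. Then
$$\|v\|^2/2\le\langle s,v\rangle-\|s\|^2/2+MT,$$
which proves (14).

*Step 3: the mass.* There are at most $e^{C\Lambda}$ matrices $s$. For fixed $O$ and fixed vectors $y_i$, successive integration over the spheres gives
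$$\int\exp\Big(\sqrt d\sum\langle\eta_i,y_i\rangle\Big)\mathrm d\mathbb Q\le\exp\Big(\frac d{2(d-4M)}\sum\|y_i\|^2\Big).$$
Taking $y_i=\Theta_{>p}s_i$ shows that each summand in (14) has mass at most $e^{CM}$.

Now take $y_i=\Theta_{>p}s_i+\gamma z_ixx^T$, with unit vectors $z,x$ and $\gamma$ a large constant multiple of $\sqrt n$. By (6), the cross term in $\sum\|y_i\|^2$ is at most $C\gamma\beta\sqrt n$. Hence the event $\sqrt d\,x^T(\sum z_i\eta_i)x>2\gamma$ has mass at most $e^{CM-\gamma^2}$ in each summand. A union bound over nets of total size $e^{Cn}$ proves the last assertion. ∎

The next lemma is the main step.

**Lemma 4.2.** *For $t<T$ and $1\le p<M-b$,*
$$\mathbb P\big(\varphi(t,p)\le\alpha<\varphi(t+1,p+b)\big)\le e^{-\Lambda}.$$

*Proof.* Work on $\{\varphi(t,p)\le\alpha\}$, outside the exception of Lemma 4.1, and write $\delta=\beta\alpha/\sqrt d$. Since $\delta\ge1/n$, the errors in (7) are absorbed in the constants below.

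Consider one summand of (14). Condition on $\tau,P_NG_{>p},\rho$ and the first $2kj$ columns of $O$, where $j\ge p$. The remaining columns have exactly the law in Lemma 3.3. We apply that lemma $O(b)$ times, always to operators and subspaces determined by the conditioning. We also use concentration for the uniform vector $\omega$.

Choose $C_1$ so large that all the exceptions, including the failure of (11), have true probability at most $e^{-\Lambda}$. This is possible by Lemma 4.1 and (5). The constants do not depend on $\beta$, and $\beta_0$ is chosen last.

*Step 1: the old answers.* Apply Lemma 3.3(ii) with $j=p$ and $\mathcal R=\mathcal F\cap\{\eta_i\}^\perp$. The condition on $I$ holds for every subspace of $N_0$, by (7) and $p\ge1$. Every column of $\Theta_{>p+1}$ is a column of $\Theta^p$, so
$$\|\tilde\Theta_{>p+1}^T(\xi_1,\dots,\xi_t)\|\le C\delta.$$
By (8) the same bound holds for the $\eta_i$. Therefore
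$$\|P_{\mathcal F}\tilde\Theta_{>p+1}\|\le C\delta.\tag{16}$$

*Step 2: the new answer.* Assume that query $t+1$ is not degenerate. Form $K$ and $r$ from its reduction to $N$, using the scale $\rho$, and extend $K$ by zero to $\mathbb S^n$. After normalization, (9) reads
$$J\omega+\bar\Theta x'=K(\omega+\bar\Theta x)+\lambda r,\tag{17}$$
where $x'$ is obtained from $x$ by interchanging the two coordinates of each link. Note that $\frac12\mathrm{Id}\preceq\bar\Theta^T\bar\Theta\preceq\mathrm{Id}$.

The space $B'=P_B\operatorname{span}(r,K\bar\Theta)$ has dimension at most $2M+1$ and is determined before $\omega$ is drawn. Concentration on the sphere gives
$$\|P_{B'}\omega\|\le C\sqrt{\Lambda/d}\le C\delta,\qquad|\langle\omega,K\omega\rangle-\operatorname{Tr}K/d|\le C\beta.\tag{18}$$
By (17), the vector $J\omega-P_BK\omega$ lies in $B'$, and its norm is at most $2$. Since $|\langle J\omega,\omega\rangle|\le1/d$, it follows that
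$$|\operatorname{Tr}K|\le C\beta d.\tag{19}$$

For $p\le j<p+b$, let $\mathcal R_j$ be spanned by $r$, the first $2(j-p)+1$ columns of $P_NY$, and their images under $K$. It has dimension at most $4b$, lies in $N$, and is determined by the conditioning at level $j$. Put $\bar\Theta^j=P_N\tilde\Theta^j$, and let $x^j,x'^j$ be the corresponding subvectors. Since $U$ is upper triangular, (17) becomes
$$J\omega+\bar\Theta^jx'^j=K\omega+K\bar\Theta^jx^j+y_j,\qquad y_j\in\mathcal R_j.\tag{20}$$
Let $\chi_j$ be the norm of the coordinates of $x$ in links beyond $j$. Then
$$\|x^j\|\le\chi_j,\qquad\chi_{j+1}\le\|x'^j\|\le\chi_j.$$

*Step 3: the bound $\chi_{p+1}\le C$.* The coordinates in link $p+1$ may be arbitrarily large, so we need an estimate that is invariant under scaling.

Let $\ell=\lceil\sqrt\beta\,d\rceil$. Split $N=E_+\oplus E_0\oplus E_-$ according to the $\ell$ largest, the middle and the $\ell$ smallest eigenvalues of $K$. Let $\kappa$ be the mean of the middle eigenvalues, so that $|\kappa|\le1/2$ by (19). The operator $K_0=(K-\kappa)P_{E_0}$ has trace zero. Put
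$$h=\|K_0\|_{op},\qquad z=(K-\kappa)\bar\Theta^px^p+y_p.$$
We claim that
$$h\|x^p\|\le C\beta^{-1/4}\|z\|.\tag{21}$$

Suppose $h>0$. On one of $E_\pm$, all eigenvalues of $K-\kappa$ have modulus at least $h$. Let $E'$ consist of the vectors $e$ in that space with $(K-\kappa)^{-1}e\perp\mathcal R_p$. Then $\dim E'\ge\ell-3$ and $\|P_{E'}\bar\Theta^px^p\|\le\|z\|/h$. Lemma 3.3(i), applied to $P_{E'}$, bounds this projection below by $c\beta^{1/4}\|x^p\|$. This proves (21).

Now decompose
$$z=K_0\bar\Theta^px^p+P_{E_+\oplus E_-}z+P_{E_0}y_p.$$
The last term has norm at most $\|z\|+h\|x^p\|$ and lies in $P_{E_0}\mathcal R_p$, a space of dimension at most $3$. Apply Lemma 3.3(i) to $K_0/h$ (if $h>0$) and to the projections onto $E_+\oplus E_-$ and $P_{E_0}\mathcal R_p$. With (21), we obtain
$$\|(\bar\Theta^p)^Tz\|\le C\beta h\|x^p\|+C\beta^{1/4}\|z\|+C\beta^{1/2}(\|z\|+h\|x^p\|)\le C\beta^{1/4}\|z\|.$$

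On the other hand, (20) says that $z=J\omega-K\omega+\bar\Theta^pv$, where $v=x'^p-\kappa x^p$. Hence
$$\tfrac12\|v\|-\|\omega\|\le C\beta^{1/4}(2\|\omega\|+\|v\|),$$
and so $\|v\|\le C\|\omega\|$. On the links beyond $p+1$, the vector $x'$ is a permutation of $x$. Therefore
$$\chi_{p+1}\le\|v\|/(1-|\kappa|)\le C\|\omega\|.\tag{22}$$

If the query is degenerate, use instead the scale for which $\operatorname{Tr}K=0$. It exists by continuity and is determined by $\tau$. The same argument with $\omega=0$ gives $\chi_{p+1}=0$, and Step 4 is not needed.

*Step 4: decay along the chain.* For $p+1\le j<p+b$, equations (20) and (22) give $\|y_j\|\le C$. Multiply (20) by $(\bar\Theta^j)^T$. The term containing $J\omega$ vanishes. Bound the three terms on the right by (18), by Lemma 3.3(i) with (19), and by Lemma 3.3(ii), respectively. This gives
$$\chi_{j+1}\le C\beta\chi_j+C\delta.$$
Since $C\beta\le\sqrt\beta$ and $\beta^{(b-1)/2}\le\beta^2/\sqrt n\le\delta$, we conclude that
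$$\chi_{p+b}\le C\delta.\tag{23}$$

*Step 5: the new overlap.* Put $p'=p+b$. The orthogonal complement of $\mathcal C_{p'}$ in $F_{t+1}+\mathcal C_{p'}$ is spanned by $P_{\mathcal C_{p'}^\perp}\mathcal F$ and, in the nondegenerate case, by
$$\omega+\tilde\Theta_{>p'}x_{>p'},\qquad J\omega+\tilde\Theta_{>p'}x'_{>p'}.$$
Here $x_{>p'}$ consists of the coordinates in links beyond $p'$.

Project an orthonormal basis of $\mathcal F$ and append these two vectors. The Gram matrix of the resulting list is at least $\frac12\mathrm{Id}$. Indeed, $\varphi(t,p)/\sqrt d\le2\beta$, the coefficients satisfy (23), and $\omega,J\omega$ are nearly orthonormal vectors in $B$. Thus (16) and (23) give
$$\varphi(t+1,p')\le C\sqrt d\,\delta=C\beta\alpha\le\alpha.\qquad∎$$

The cone enters only through the following lemma.

**Lemma 4.3.** *Assume (7) and $40M\sqrt k\le\sqrt\nu$. Let $(X,S)$ satisfy (3) and $\langle X,S\rangle\le\nu/2$. Then one of the matrices*
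$$Z=DX-\sqrt\nu\,a_0\in L,\qquad Z=D^{-1}S-\sqrt\nu\,a_0\in L^\perp\tag{24}$$
*satisfies $\|Z\|\le2\nu$ and $|\langle Z,\tilde u_j\rangle|\ge\sqrt\nu/8$ for all $j\le M$.*

*Proof.* Write $\operatorname{Tr}X=t_1n$ and $\operatorname{Tr}S=t_2\nu$, with $t_1,t_2\ge0$. Orthogonality in (24) gives $\langle X,S\rangle=\nu(t_1+t_2-1)$. So some $t_i\le3/4$, and the corresponding $Z$ satisfies $\sqrt\nu/4\le|\langle Z,a_0\rangle|\le\sqrt\nu$. We claim that its traceless part $Z_0$ satisfies
$$Z_0\succeq-2I,\qquad\|Z_0\|\le\nu.\tag{25}$$

In the primal case, $Z_0=\frac\nu n(X-t_1I)$. The inequality $e_2(X)\ge0$ gives $\|X\|\le\operatorname{Tr}X$, which proves the norm bound. If $X$ has an eigenvalue $x<0$, replace its other eigenvalues by their mean $y>0$. The new matrix lies in $\mathcal K_\nu$ by convexity, so $(n-\nu)y+\nu x\ge0$. Hence $x-t_1\ge-t_1(n-1)/(\nu-1)$, and (25) follows.

In the dual case, $Z_0=\frac n\nu S-t_2I\succeq-I$, because $\mathcal K_\nu^*\subset\mathbb S^n_+$. On traceless matrices the Hessian of $-\log e_\nu$ at $I$ is $\frac{\nu(\nu-1)}{n(n-1)}\mathrm{Id}$. The Dikin ellipsoid therefore shows that $I+E\in\mathcal K_\nu$ for every traceless $E$ with $\|E\|\le n/\nu$. Pairing these points with $S$ gives $\|Z_0\|\le\operatorname{Tr}S\le\nu$.

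By (25), both $\langle Z_0,V_j\rangle$ and $\langle Z_0,W_j\rangle$ are at least $-2k$. Consequently,
$$\langle Z_0,V_j+W_j\rangle\ge\sqrt{2k}\,|\langle Z,u_j\rangle|-4k,\qquad\langle Z_0,I_{j-1}\rangle\le4kM\le n_{j-1}.$$
The matrix defining $a_j$ has norm at most $\sqrt{2k}$, so
$$|\langle Z,a_j\rangle|\ge|\langle Z,u_j\rangle|-3\sqrt{2k}.$$
Since $JZ=\pm Z$, equation (8) gives $|\langle Z,\tilde u_{j+1}\rangle|=|\langle Z,\tilde a_j\rangle|$. Induction and (7) yield
$$|\langle Z,\tilde u_j\rangle|\ge\sqrt\nu/4-5j\sqrt k\ge\sqrt\nu/8.\qquad∎$$

We can now prove the main results.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$ divisible by $4$, some distribution of SDO problems (1) has the following property. Every randomized algorithm making at most $cn^{3/8}/\log n$ queries (2) returns a feasible pair with $\operatorname{Tr}(XS)\le n/2$ with probability at most $1/n$.*

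*Proof.* Consider first any $\nu$ and any parameters satisfying (4) and $40M\sqrt k\le\sqrt\nu$. Take an algorithm with $T-1$ queries. Append a query with $H=\mathrm{Id}$ whose right-hand side is the sum of the two matrices in (24). If the output is feasible, these two matrices are the answer, so they belong to $F_T$.

We have $\varphi(0,1)=0$. Put $p=1+bT$. By Lemma 4.2, both $\varphi(T,p)\le\alpha$ and (7) hold except with probability $Te^{-\Lambda}+e^{-n}\le1/n$.

Suppose that they hold and that the algorithm succeeds. Since $M-p\ge k$, the matrix $Z\in F_T$ of Lemma 4.3 satisfies
$$\frac{\sqrt{k\nu}}8\le\|\tilde\Theta_{>p}^TZ\|\le\frac{2\nu\alpha}{\sqrt d}\le3\beta\sqrt{k\nu}.$$
This is impossible for $\beta<1/24$.

For SDO take $\nu=n$, $\beta=\beta_0$, $k=\lceil n^{1/4}\rceil$ and $T=1+\lfloor cn^{3/8}/\log n\rfloor$. Then $b\le C\log n$, $M\le Ccn^{3/8}$ and $\Lambda\le Cc^2n^{3/4}$. All the conditions hold when $c$ is small and $n$ is large. ∎

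**Theorem 4.5.** *Let $\nu$ be sufficiently large, and let $n\ge\nu^3$ be divisible by $4$. For the problems (3), a deterministic algorithm finds a feasible pair with gap at most $\nu/2$ using $O(\sqrt\nu)$ queries. On some distribution of these problems, every randomized algorithm with at most $c\sqrt\nu$ queries succeeds with probability at most $1/n$.*

*Proof.* The upper bound is attained by the short-step method for the barrier $-\log e_\nu$ [9, 15]. Each Newton step is one query, with $H$ the inverse Hessian, and near the central path it also provides a dual feasible point.

For the lower bound, use the preceding proof with $k=1$, $\beta=n^{-1/20}$ and $T=1+\lfloor c\sqrt\nu\rfloor$. Then $b=25$, so $40M\le\sqrt\nu$ for small $c$. Moreover $M\le\beta^2n$ and $\Lambda\le n^{1/3}\log n\le\beta^2\sqrt n$. Hence (4) holds. ∎

## 5. Conclusion

An SDO algorithm that sees its constraints only through self-adjoint positive definite Newton systems needs $\Omega(n^{3/8}/\log n)$ of them in the worst case to return a feasible pair with half the initial gap. This holds for every choice of arcs, correctors, step sizes and random probes. On the derivative relaxations with $n\ge\nu^3$, the classical order $\sqrt\nu$ is optimal in the same model.

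We have not proved that $1/2$ is the optimal exponent for SDO itself. The loss comes from the factor $e^{C\Lambda}$ in Lemma 4.1, which forces each hidden subspace to have dimension about $n^{1/4}$. The dependence on the accuracy, and systems whose scaling is not self-adjoint, are also outside the present results.
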